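\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\GG}{\mathbb G}
\newcommand{\X}{X^\star}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\dist}{\mathrm{dist}}

\title{A Sharp Time Threshold for Inferring a Rumor's Source\\ on Erd\H{o}s--R\'enyi Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study source detection in the \emph{Independent Cascade Model}. A rumor starts at a random node, every newly informed node has one chance to pass it to each neighbor with probability $p$, and an observer sees only the nodes that are active after $t$ steps. Berenbrink et al.\ [UAI'23] showed that on a $\Po(\lambda)$-Galton--Watson tree the source can be found with positive probability exactly if $\mu=\lambda p>1$. This carries over to $\GG(n,\lambda/n)$ for $t=o(\ln n)$, and they asked for information-theoretic bounds on networks with cycles.

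We determine how long the source stays detectable on $\GG(n,\lambda/n)$. Fix $\mu>1$ and let $\lambda=n^{o(1)}$ tend to infinity, however slowly. Then there is a sharp threshold at $T=\ln n/\ln\mu$. For $1\ll t\le(1-\varepsilon)T$ the optimal success probability tends to $(1-q)(1-\mu q)$, where $q$ is the extinction probability, and a polynomial-time estimator attains it. For $t\ge(1+\varepsilon)T$ every list of $n^{1-\varepsilon}$ suspects misses the source with high probability. The estimator also works for every constant $\lambda\ge\mu$, and the impossibility result holds for every constant $\lambda\ge\lambda_0(\mu,\varepsilon)$.
\end{abstract}

\section{Introduction}

A rumor or an infection is often noticed only after it has spread for some time. By then one may be able to tell who is currently passing it on, but not who did so earlier. We ask how late such a snapshot can be taken if it is still to reveal the source.

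We work with the Independent Cascade Model \cite{KKT}, in which a node is active for a single step after being informed. Berenbrink, Hahn-Klimroth, Kaaser, Krieg and Rau \cite{BHKKR} analyzed source detection from the active nodes on regular trees and on $\Po(\lambda)$-Galton--Watson trees. On the latter, detection is impossible if $\mu=\lambda p\le1$. If $\mu>1$, their \emph{closest candidate} is the source with positive probability, its distance to the source has an exponential tail, and its success probability tends to one as $\mu\to\infty$. They note that the same follows for sparse random graphs during the first $o(\ln n)$ steps, and they leave networks with cycles as an open problem.

During those steps the rumor reaches only $n^{o(1)}$ nodes. It needs about $T=\ln n/\ln\mu$ steps to reach its peak, and it fades out during a further $\Theta(\ln n)$ steps. Typical distances in $\GG(n,\lambda/n)$ are about $\ln n/\ln\lambda$. So for large $\lambda$ the tree approximation covers only a small part of the rumor's lifetime.

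We prove that the threshold for detection lies at the peak when $\lambda$ is large. Up to time $(1-\varepsilon)T$, an efficient estimator recovers the node that the closest candidate rule would return if the infection tree were known. Its success probability is optimal up to an additive term $p/(1-p)$. From time $(1+\varepsilon)T$ on, no estimator works. This is not caused by extinction. At both of these times a surviving rumor has $n^{1-\Theta(\varepsilon)}$ active nodes, but only the earlier snapshot identifies the source.

\paragraph{Related Work.}
The rigorous study of source detection goes back to Shah and Zaman \cite{SZ11,SZ16}, who treat the SI model on trees. Apart from \cite{BHKKR}, the closest work is by Zhu and Ying \cite{ZY}. They study the Independent Cascade Model on $\GG(n,\lambda/n)$ when \emph{all} informed nodes are observed. For $\lambda>3\ln n$ and constant infection probabilities they find the source up to time $(2/3-\varepsilon)\ln n/\ln\lambda$. Their impossibility result applies once every node is informed, so that the snapshot is trivial. Shah et al.\ \cite{GNN} derive an approximate logarithmic time horizon for SIR dynamics, and Huber and Kaaser \cite{HK} approach the problem through geometric embeddings. Recovering a planted tree from a random graph without a snapshot is studied in \cite{MST}. We are not aware of an earlier sharp time threshold for a snapshot of the active nodes.

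The last step of our estimator is the closest candidate rule of \cite{BHKKR}, that is, a Jordan center as in \cite{ZY}. The impossibility proof borrows the density-restoring partition of G\"o\"os, Pitassi and Watson \cite{GPW} and the level-$d$ inequality of Keller, Lifshitz and Marcus \cite{KLM}. Fei, Minzer and Wang \cite{FMW} combined tools of these two kinds to prove streaming lower bounds.

\section{Model and Results}

Let $G\sim\GG(n,\lambda/n)$ have node set $V$, and let the source $\omega\in V$ be uniform and independent of $G$. Put $I_0=\{\omega\}$. The nodes of $I_k$ are \emph{active} at time $k$, and those of $I_0\cup\dots\cup I_k$ are \emph{informed}. Each active node informs each uninformed neighbor independently with probability $p$, and the newly informed nodes form $I_{k+1}$. An estimator receives $G$, the parameters $\lambda$ and $p$, and the snapshot $\X=I_t$.

Throughout, $\mu=\lambda p>1$ is fixed, while $\lambda$ and $t$ may depend on $n$. Limits and the term ``with high probability'' (w.h.p.) refer to $n\to\infty$. Let
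\[
T=\frac{\ln n}{\ln\mu},\qquad\text{and let $q\in(0,1)$ solve } q=e^{-\mu(1-q)} .
\]
Thus $q$ is the extinction probability of a $\Po(\mu)$-Galton--Watson process, and $\mu q<1$.

\begin{theorem}[Erd\H{o}s--R\'enyi graphs]\label{thm:main}
For every $\mu>1$ there is a constant $C$ such that the following holds for every fixed $\varepsilon\in(0,1)$ and every $t=t(n)\to\infty$.
\begin{itemize}
\item[(i)] If $\mu\le\lambda\le n^{o(1)}$ and $t\le(1-\varepsilon)T$, then a polynomial-time estimator $\hat\omega$, which does not use $t$, satisfies
\[
\Pr\big(\X\ne\emptyset,\ \dist(\hat\omega,\omega)=k\big)\to(1-q)(1-\mu q)(\mu q)^k\qquad\text{for every fixed }k\ge0 .
\]
\item[(ii)] If $p<1$, then every estimator finds $\omega$ with probability at most $(1-q)(1-\mu q)+\frac p{1-p}+o(1)$.
\item[(iii)] If $\exp(C/\varepsilon^2)\le\lambda\le n$ and $t\ge(1+\varepsilon)T$, then every list of at most $n^{1-\varepsilon}$ nodes computed from $(G,\X)$ contains $\omega$ with probability $o(1)$.
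\end{itemize}
Parts (ii) and (iii) hold even if $t$ is known.
\end{theorem}

\begin{corollary}[Sharp threshold]\label{cor}
Let $\lambda\to\infty$ with $\lambda=n^{o(1)}$. The optimal probability of finding the source tends to $(1-q)(1-\mu q)$ if $1\ll t\le(1-\varepsilon)T$, and to $0$ if $t\ge(1+\varepsilon)T$.
\end{corollary}

Part (i) extends the range $t=o(\ln n)$ of \cite{BHKKR} to $(1-\varepsilon)T$ and gives the exact limit law of the error. The success probability $(1-q)(1-\mu q)$ tends to one as $\mu\to\infty$, in line with their strong detection regime. For a large constant $\lambda$, the theorem places the transition between $T$ and $(1+O(1/\sqrt{\ln\lambda}))T$.

For part (i) we trace the rumor backwards through nodes that informed many others. Part (iii) is the main work. Its starting point is that a late snapshot is small, so it carries only $n^{1-\Omega(\varepsilon)}$ bits. This is far less than one bit per node informed shortly before the peak. We cut the growth phase into stages that run on independent random graphs. We then show that going back one stage reduces the information by almost the same factor as the number of informed nodes. The information therefore runs out before we get back to the source.

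\section{Proofs}

We use two descriptions of the process. In the first, each edge of $G$ is \emph{open} independently with probability $p$. The open edges form a graph $H\sim\GG(n,\mu/n)$, and $I_k$ is the set of nodes at distance $k$ from $\omega$ in $H$. In the second, the active nodes take turns to \emph{test} all currently uninformed nodes, and a test succeeds if the pair is an open edge. No pair is tested twice. The successful tests form the \emph{infection tree} $\cT$, rooted at $\omega$. A pair whose test failed is an edge with probability $(\lambda-\mu)/(n-\mu)\le\lambda/n$, which gives the following.

\begin{fact}\label{fact:rest}
Given all tests up to some time, the pairs that are not edges of the infection tree are edges of $G$ independently, each with probability at most $\lambda/n$.
\end{fact}

We use standard facts on branching processes \cite{AN} and on $\GG(n,\mu/n)$ \cite{vdH}. Three routine lemmas are proved in the appendix.

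\subsection{Proof of Theorem \ref{thm:main} (i)}

Let $(Z_k)$ be a $\Po(\mu)$-Galton--Watson process and put
\[
D=\lceil1/\varepsilon\rceil+2,\qquad \beta=\tfrac12\Pr\big(\Po(\mu(1-q)/2)\ge D\big),\qquad h=\big\lceil\sqrt{\ln n/\ln\lambda}\,\big\rceil .
\]
Then $h\to\infty$ and $\lambda^h=n^{o(1)}$. Since $Z_k\to\infty$ on survival, we can fix a constant $\ell\ge2$ with
\begin{equation}\label{eq:ell}
1-\E(1-\beta)^{Z_{\ell-1}}>(1-q)/2 .
\end{equation}

\paragraph{The estimator.}
A \emph{spider} at $v$ consists of $D$ paths of length $\ell$ in $G$, its legs, that start at $v$ and are otherwise disjoint. Let $B_0=\X$, and let $B_{j+1}$ be the set of nodes with a spider whose legs all end in $B_j$. If $\X\neq\emptyset$, let $j^*$ be the largest $j\le n$ with $B_j\ne\emptyset$. Output a node $\hat\omega$ that minimizes the maximum distance to the nodes of $B_{\max(0,j^*-h)}$. As $D$ and $\ell$ are constants, this takes polynomial time.

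In this subsection $\cT$ is the infection tree up to time $t$. Its expected size is $O(n^{1-\varepsilon})$ and it is a subgraph of $H$. So w.h.p.\ it has at most $n^{1-\varepsilon}\ln n$ nodes and maximum degree at most $\ln n$.

\begin{lemma}\label{lem:sound}
W.h.p.\ $B_j\subseteq I_{t-j\ell}$ for all $j\le t/\ell$, and $B_j=\emptyset$ for all $j>t/\ell$.
\end{lemma}
\begin{proof}
Condition on the tests, with $\cT$ as above. Give weight $1$ to the edges of $\cT$ and weight $\lambda/n$ to all other pairs, and multiply weights along paths. Consider the paths of length $\ell$ from a fixed node that end in $\cT$ and use a non-tree pair. The last such pair leads to a node of $\cT$. Hence these paths have total weight at most
\[
\ell(\lambda+\ln n)^{\ell-1}\lambda|\cT|/n\le n^{-\varepsilon+o(1)} .
\]
By Fact \ref{fact:rest}, the probability that some node has $D-1$ edge-disjoint paths of this kind in $G$ is at most $n^{1-(D-1)\varepsilon+o(1)}=o(1)$.

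So w.h.p.\ every spider whose legs end in $I_k$, for some $k\le t$, has two legs inside $\cT$. One of them starts with an edge to a child and therefore descends all the way. Thus $k\ge\ell$ and the center lies in $I_{k-\ell}$. The lemma follows by induction on $j$.
\end{proof}

Next we show that the sets $B_j$ are large enough. Let $n^-=n-\lceil n^{1-\varepsilon/2}\rceil$, and keep only those children of each node that stem from its first $n^-$ tests. This shows that w.h.p.\ $\cT$ contains the first $t$ generations of a $\Bin(n^-,\mu/n)$-Galton--Watson tree $\cT^-$.

Call every node of $\cT^-$ a \emph{$0$-hub}. Call $v$ a \emph{$(j+1)$-hub} if at least $D$ of its children have a $j$-hub $\ell-1$ generations below them. By induction, a $j$-hub in generation $t-j\ell$ belongs to $B_j$.

For large $n$ and all $j$, a node is a $j$-hub with probability at least $\beta$. Indeed, \eqref{eq:ell} holds for $\cT^-$ when $n$ is large. If the claim holds for $j$, the number of suitable children therefore dominates $\Bin(n^-,\mu(1-q)/(2n))$. This variable is at least $D$ with probability $2\beta-o(1)$, which gives the claim for $j+1$.

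Put $k_0=\min(t,h)$ and $k_1=\min(t,2h\ell)$, and fix $K$. Given the first $k$ generations of $\cT^-$, the subtrees below generation $k$ are independent. Consider the event that some node of depth at most $K$ has at least $k$ descendants in some generation $k=t-j\ell\ge k_0$, none of which is a $j$-hub. Its probability is at most
\begin{equation}\label{eq:hub}
O(\mu^K)\sum_{k\ge k_0}(1-\beta)^k=o(1).
\end{equation}

The first $k_1$ generations have expected size $n^{o(1)}$. So we can couple $\cT$ and $\cT^-$ with a $\Po(\mu)$-Galton--Watson tree such that w.h.p.\ all three agree on these generations. If the Poisson tree is finite, then w.h.p.\ $\X=\emptyset$. Otherwise let $z$ be its first node with at least two children that have infinite progeny. The number of such children of a node is $\Po(\mu(1-q))$, and given that it is positive, it equals one with probability $\mu q$. Hence
\begin{equation}\label{eq:geo}
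\Pr(\text{survival, and $z$ has depth }k)=(1-q)(1-\mu q)(\mu q)^k .
\end{equation}

On survival, w.h.p.\ every generation $k\ge k_0$ descends from $z$, and two children of $z$ have at least $k$ descendants each in it. This holds because surviving branches grow exponentially. Now use \eqref{eq:hub} and let $K\to\infty$. We find that w.h.p., whenever $t-j\ell\in[k_0,k_1]$, the set $B_j$ contains descendants of two different children of $z$.

The set used by the estimator lies in such a generation $k\in[k_0,k_1]$. If $t\le h\ell$, then $j^*\le h$ and $k=t$. If $t>h\ell$, then $B_j\ne\emptyset$ for the $j$ with $t-j\ell\in[h,h+\ell)$. So $0\le t-j^*\ell<h+\ell$, and $k=\min(t,t-j^*\ell+h\ell)\in[k_0,k_1]$.

Finally, the ball of radius $4h\ell$ around $\omega$ in $G$ contains a cycle with probability at most $\lambda^{O(h)}/n=o(1)$. If it does not, then $z$ is equidistant from all nodes of the set used, and it is the unique midpoint of two of them. So $\hat\omega=z$, and \eqref{eq:geo} proves part (i). \qed

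\subsection{Proof of Theorem \ref{thm:main} (ii)}

We may assume that the estimator is deterministic. The probability that it succeeds and $\X=\emptyset$ is at most $1/n$.

Fix $G$. Call $(H,\omega)$ \emph{ambiguous} if there is an open edge $\omega v$ such that $\X$ is the set of nodes at distance $t-1$ from $v$ in $H-\omega v$. Map each ambiguous pair on which the estimator succeeds to one such pair $(H-\omega v,v)$. The image determines $\X$, hence the estimate $\omega$, and hence $H$. So the map is injective. It multiplies probabilities by $(1-p)/p$. Therefore these pairs have total probability at most $p/(1-p)$.

If $\X\ne\emptyset$, then some $H$-neighbor of $\omega$ lies in a component of $H-\omega$ with at least $t$ nodes. If there is only one such neighbor, then $(H,\omega)$ is ambiguous. By local convergence of $H$ to the $\Po(\mu)$-Galton--Watson tree, there are two or more with probability at most
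\[
\Pr\big(\Po(\mu(1-q))\ge2\big)+o(1)=(1-q)(1-\mu q)+o(1).
\]
Adding the three contributions proves part (ii). \qed

\subsection{Proof of Theorem \ref{thm:main} (iii)}

The proof uses the lateness of the snapshot mainly through its size.

\begin{lemma}\label{lem:late}
There is $c=c(\mu)>0$ such that, for $t\ge(1+\varepsilon)T$ and $\delta=c\varepsilon$, w.h.p.\ $|\X|\le n^{1-\delta}$.
\end{lemma}

We set
\[
m=\Big\lceil\max\Big(\frac9\delta,\frac{100}\varepsilon\Big)\Big\rceil,\quad r=\Big\lfloor\frac Tm\Big\rfloor,\quad r_0=\Big\lceil\frac r{4m}\Big\rceil,\quad L=\mu^r,\quad \nu=\mu^{5m^2+2},\quad p'=\frac\mu\nu .
\]
Then $n^{1/m}/\mu\le L\le n^{1/m}$, so every power of $\ln n$ is $L^{o(1)}$. For large $n$,
\begin{equation}\label{eq:mix}
(\mu^2/\nu)^{r_0}\le1/n .
\end{equation}
We choose the constant $C$ of the theorem so that $\lambda\ge m\nu$.

\begin{lemma}\label{lem:growth}
W.h.p.\ either $I_{4r}=\emptyset$, or the following holds for all $k$ with $4r\le k\le(m-3)r$:
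\[
|I_k|\ge\mu^k/\ln n,\qquad |I_0\cup\dots\cup I_k|\le\mu^k\ln n,\qquad |I_{k+1}|=\big(1+O(L^{-3/2})\big)\mu|I_k|,
\]
and each node of $I_k$ has at most $L\ln^2n$ descendants within $r$ generations of $\cT$, itself included.
\end{lemma}

\paragraph{Independent stages.}
Write $G$ as the union of independent graphs $\Gamma_4,\dots,\Gamma_{m-2}\sim\GG(n,\nu/n)$ and one more independent Erd\H{o}s--R\'enyi graph $\Gamma_0$. Run the cascade with spreading parameter $p'$, using
\begin{itemize}
\item $\Gamma_4$ until time $4r$,
\item $\Gamma_j$ from time $(j-1)r$ to time $jr$, for $5\le j\le m-3$, and
\item $\Gamma_{m-2}$ from then on.
\end{itemize}
This leaves the joint law of $G$, $\omega$ and $\cT$ unchanged. Indeed, in both models each pair is tested at most once. A test succeeds with probability $\mu/n$, fails on an edge of $G$ with probability $(\lambda-\mu)/n$, and finds a non-edge otherwise. Untested pairs are edges with probability $\lambda/n$.

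Let $S_j\in\{0,1,2\}^V$ be the \emph{state} at time $jr$. Here $0$ means uninformed, $1$ active, and $2$ informed earlier. For $4\le j\le m-3$ put
\[
Y_j=(\Gamma_{j+1},\dots,\Gamma_{m-2},\X).
\]
Given $S_j$, the variable $Y_j$ is independent of the other graphs and of the process up to time $jr$. The joint law of all these objects is invariant under permutations of $V$.

\paragraph{Information.}
For discrete random variables $X,Y,Z$ we use the information density
\[
\iota(X;Y\mid Z)=\ln\frac{\Pr(Y\mid X,Z)}{\Pr(Y\mid Z)},
\]
where the probability mass functions are evaluated at the random values. We omit $Z$ if it is constant.

\begin{fact}\label{fact:info}
Let $\cG$ be an event and let $Q(\cdot\mid z)$ be probability distributions with $\Pr(Y=y,\cG\mid X=x,Z=z)\le e^JQ(y\mid z)$ for all $x,y,z$. Then
\[
\Pr\big(\cG,\ \iota(X;Y\mid Z)>J+2\ln\ln n\big)\le2/\ln n .
\]
\end{fact}
\begin{proof}
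By Markov's inequality, $Q(Y\mid Z)>\Pr(Y\mid Z)\ln n$ has probability at most $1/\ln n$. Every other triple with $\iota>J+2\ln\ln n$ satisfies $e^JQ(y\mid z)\le\Pr(y\mid x,z)/\ln n$. Sum over these triples.
\end{proof}

We will use two consequences, each at an additive cost of $2\ln\ln n$. A w.h.p.\ upper bound on $\iota(X;Y,Y'\mid Z)$ gives one on $\iota(X;Y\mid Z)$, by summing over $Y'$. A w.h.p.\ upper bound on $\iota(X,X';Y\mid Z)$ gives one on $\iota(X;Y\mid X',Z)$, by taking $Q(y\mid x',z)=\Pr(y\mid z)$.

The following proposition is the core of the proof.

\begin{proposition}\label{prop:stage}
Let $5\le j\le m-3$ and $\ln n\le J\le L^{j-3}$. If w.h.p.\ $\iota(S_j;Y_j)\le J$, then w.h.p.
\[
\iota(S_{j-1};Y_{j-1})\le JL^{-1+1/(2m)}+9j\ln L .
\]
\end{proposition}

\paragraph{Proof of Theorem \ref{thm:main} (iii).}
Put $J_j=L^{j-4-j/m}$. Apply Fact \ref{fact:info} with $\cG=\{|\X|\le n^{1-\delta}\}$. As $Q$ take the product of the law of $\Gamma_{m-2}$ and the uniform distribution on sets of at most $n^{1-\delta}$ nodes. By Lemma \ref{lem:late}, w.h.p.
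\[
\iota(S_{m-3};Y_{m-3})\le2n^{1-\delta}\ln n\le L^{m-8}\le J_{m-3}.
\]
We have $J_{j-1}=J_jL^{-1+1/m}$ and $J_5=L^{1-5/m}$. So Proposition \ref{prop:stage} gives w.h.p.\ $\iota(S_j;Y_j)\le J_j$ for $j=m-4,\dots,5$. One more application gives w.h.p.\ $\iota(S_4;Y_4)\le46\ln L$.

The list is a function of $(\Gamma_0,\Gamma_4,Y_4)$. If $Y_4$ is replaced by an independent copy, the list becomes independent of $\omega$ and contains it with probability at most $n^{-\varepsilon}$. The density of the true joint law with respect to this modified law is $\exp(\iota(S_4;Y_4))$. Hence the true list contains $\omega$ with probability at most $o(1)+L^{46}n^{-\varepsilon}=o(1)$. \qed

\subsection{Proof of Proposition \ref{prop:stage}}

Write $S'=S_{j-1}$, $S=S_j$, $\Gamma=\Gamma_j$ and $Y=Y_j$, so that $Y_{j-1}=(\Gamma,Y)$. Let $A$ be the set of active nodes of $S'$. The conditional law of $(\Gamma,Y)$ is the same for all $S'$ with $A=\emptyset$, so Fact \ref{fact:info} settles that case. From now on, ``w.h.p.''\ means that the probability that $A\ne\emptyset$ and the statement fails is $o(1)$.

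The part of $\cT$ created in this stage is a forest whose trees are rooted at the nodes of $A$. Let $a_i$ be the number of nodes with $S(v)=i$, and put $M=L^j\ln n$. By Lemma \ref{lem:growth}, w.h.p.
\begin{equation}\label{eq:counts}
a_1,a_2\ge L^j/\ln^2n\qquad\text{and}\qquad a_1+a_2\le M .
\end{equation}
Let $\pi$ be the distribution $(a_0,a_1,a_2)/n$ on $\{0,1,2\}$. We also write $\pi$ for its product measures. Call $\cK\subseteq\{0,1,2\}^W$ \emph{global} if $\pi(\cK\mid s_B)\le2^{|B|}\pi(\cK)$ for every $B\subseteq W$ and every assignment $s_B$ of values to $B$.

We split the information in $Y$ into two parts: the exact values of a few nodes, and the fact that the remaining values lie in a global set. We then bound what each part reveals about $S'$.

\begin{lemma}\label{lem:cell}
From $(S,Y)$ and independent randomness one can generate a set $F\subseteq V$ and a set $\cK$ of states, in a way that commutes with permutations of $V$, such that the following holds.
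\begin{itemize}
\item[(a)] All states in $\cK$ have the counts $a_1,a_2$ and agree on $F$. Given $(Y,F,\cK)$, the state $S$ is uniform on $\cK$.
\item[(b)] W.h.p.\ $F$ consists of at most $13J$ informed nodes, and $\cK$, viewed as a subset of $\{0,1,2\}^{V\setminus F}$, is global and has $\pi$-measure $\alpha\ge e^{-9J}$.
\end{itemize}
\end{lemma}
\begin{proof}
The law of $S$ given $(Y,a_1,a_2)$ is a mixture of the uniform distributions on the superlevel sets of its mass function. Let $\cA$ be the set from which $S$ is drawn in this mixture. If \eqref{eq:counts} fails, put $F=\emptyset$ and $\cK=\cA$.

Otherwise partition $\cA$ as in \cite{GPW}. Start with $\cR=\cA$. Choose a partial assignment $s_F$ that maximizes $2^{-|F|}\pi(\cR\mid s_F)$, breaking ties uniformly at random. Remove from $\cR$ the cell of all states that agree with $s_F$, and repeat until $\cR$ is empty. Let $\cK$ be the cell containing $S$, and let $F$ be its set of fixed nodes. This gives (a).

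By maximality $\cK$ is global. Also $F$ contains no uninformed node, because fixing a value $0$ raises a conditional measure by a factor of at most $1/\pi(0)<2$.

It remains to bound $|F|$ and $\alpha$. The states with the counts $a_1,a_2$ are equally likely and have total $\pi$-measure at least $(n+1)^{-2}$. So $\Pr(S)\le(n+1)^2\pi(S)$. W.h.p.\ $\Pr(a_1,a_2\mid Y)\ge n^{-3}$, since the counts take at most $(n+1)^2$ values. Together with $\iota(S;Y)\le J$, this shows that w.h.p.
\[
\Pr(S\mid Y,a_1,a_2)\le e^Jn^6\pi(S).
\]
The superlevel sets are nested, so those of measure below $e^{-J}n^{-7}$ lie in a single such set. The probability that $S$ lies in this set and satisfies the last display is at most $1/n$. Hence w.h.p.\ $\pi(\cA)\ge e^{-J}n^{-7}\ge e^{-8J}$.

With probability at least $1-1/n$, the cell of $S$ is removed while $\pi(\cR)\ge\pi(\cA)/n$. Comparing with the empty assignment then gives $2^{-|F|}\alpha\ge\pi(\cR)\ge e^{-9J}$. This proves (b).
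\end{proof}

Let $U$ consist of $a_1$, $a_2$, $F$ and the values of $S$ on $F$, and put $F_i=\{v\in F:S(v)=i\}$. Let $\Omega_u$ be the set of states consistent with $U=u$. Permutation invariance has the following consequences.
\begin{itemize}
\item[(S1)] Given $S'$, $\Gamma$, its open edges and the sizes $|F_1|,|F_2|$, the sets $F_1$ and $F_2$ are independent uniform subsets of $S^{-1}(1)$ and $S^{-1}(2)$.
\item[(S2)] The probability $\Pr(U=u\mid S=s)$ is constant on $\Omega_u$. So given $U=u$, the state $S$ is uniform on $\Omega_u$. Given $(\Gamma,S')$ and $U=u$, it is the outcome of the stage conditioned to lie in $\Omega_u$.
\end{itemize}

\paragraph{The fixed nodes.}
Most nodes of $F$ are reached along long disjoint paths, and the endpoint of a long path says almost nothing about its start. To make this precise, let $N_k(v,z)$ be the number of paths of length $k$ from $v$ to $z$ in $\Gamma$.

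\begin{lemma}\label{lem:paths}
For $1\le k\le r$ we have $\sum_{v,z}\E N_k(v,z)^2\le n\nu^k+\nu^{2k}n^{o(1)}$. W.h.p.\ $\sum_{v,z}N_k(v,z)\le(1+1/L)n\nu^k$ for all these $k$.
\end{lemma}

\begin{lemma}\label{lem:fixed}
W.h.p.\ $\iota(S';U\mid\Gamma)\le JL^{-1+1/(3m)+o(1)}+4\ln M+O(\ln\ln n)$.
\end{lemma}
\begin{proof}
Let $K_1=\{r\}$ and $K_2=\{r_0,\dots,r-1\}$. For $i=1,2$ define
\begin{gather*}
\kappa_i=\sum_{k\in K_i}\mu^k,\qquad c_i(v,z)=\sum_{k\in K_i}(p')^kN_k(v,z),\qquad w_i(z)=\frac{\kappa_i}L+\sum_{v\in V}c_i(v,z),\\
\theta_i(z)=\sum_{v\in A}c_i(v,z),\qquad \bar\theta_i(z)=\Big(1+\frac1L\Big)\frac{|A|}n\,w_i(z).
\end{gather*}
Given $(\Gamma,S')$, the expected number of open paths from $A$ to $z$ with length in $K_i$ is $\theta_i(z)$. Let $Q_i$ be the distribution on $V$ proportional to $w_i$. It depends only on $\Gamma$. W.h.p.\ $\sum_zw_i(z)\le(1+2/L)n\kappa_i$ by Lemma \ref{lem:paths}, and $|A|\kappa_i\le(1+1/L)a_i$ by Lemma \ref{lem:growth}. In that case
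\begin{equation}\label{eq:norm}
\bar\theta_i(z)\le e^{4/L}a_iQ_i(z)\qquad\text{for all $z$ and $i=1,2$.}
\end{equation}

\emph{Few informed nodes are bad.} Call a node $z$ with $S(z)=i\in\{1,2\}$ \emph{bad} if it was informed before time $(j-1)r+r_0$ or if $\theta_i(z)>\bar\theta_i(z)$. W.h.p.\ at most $L^{j-1+1/(4m)+o(1)}$ nodes are bad for the first reason. The expected number of other bad nodes is at most $\sum_{i,z}\E[\theta_i(z)\mathbf 1\{\theta_i(z)>\bar\theta_i(z)\}]$.

Given $\Gamma$ and $|A|\ge1$, the set $A$ is uniform. So $d=\theta_i(z)-\frac{|A|}n\sum_vc_i(v,z)$ has mean zero and variance at most $\frac{|A|}n\sum_vc_i(v,z)^2$. If $\theta_i(z)>\bar\theta_i(z)$, then both $d\ge\theta_i(z)/(L+1)$ and $d\ge|A|\kappa_i/(nL)$, and hence $\theta_i(z)\le2L^2nd^2/(|A|\kappa_i)$. The expected number is therefore at most
\[
\sum_{i}\frac{2L^2}{\kappa_i}\sum_{v,z}\E c_i(v,z)^2\le O(Lr)\sum_{k=r_0}^r\Big(n(\mu^2/\nu)^k+\mu^{2k}n^{o(1)}\Big)\le L^{3+o(1)}.
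\]
Here we used $\kappa_i\ge L/\mu$, Cauchy--Schwarz, Lemma \ref{lem:paths} and \eqref{eq:mix}. As $j\ge5$, w.h.p.\ there are at most $L^{j-1+1/(4m)+o(1)}$ bad nodes in total.

\emph{Few nodes of $F$ are exceptional.} Let $F^\circ$ consist of the nodes of $F$ that are bad or share their tree of the forest with another node of $F$. W.h.p.\ at most $L^{j+1+o(1)}$ pairs of nodes share a tree. Condition as in (S1), on an outcome that satisfies these bounds, \eqref{eq:counts} and $|F_1|+|F_2|\le13J$. Then the expected size of $F^\circ$ is at most
\[
JL^{-1+1/(4m)+o(1)}+J^2L^{1-j+o(1)}\le JL^{-1+1/(4m)+o(1)} .
\]
So w.h.p.\ $|F^\circ|\le b:=JL^{-1+1/(3m)}$.

\emph{The likelihood.} Let $\cG$ be the event that \eqref{eq:counts} and \eqref{eq:norm} hold, $F$ consists of at most $13J$ informed nodes, and $|F^\circ|\le b$. Fix $(\Gamma,S')$ and a value of $(U,F^\circ)$ compatible with $\cG$. For this value to occur, each $z\in F_i\setminus F^\circ$ must satisfy $\theta_i(z)\le\bar\theta_i(z)$ and be the end of an open path from $A$ with length in $K_i$. These paths are disjoint. By a union bound over the paths, (S1) and \eqref{eq:norm}, the value has probability at most
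\[
\prod_{i=1,2}\binom{a_i}{|F_i|}^{-1}\prod_{z\in F_i\setminus F^\circ}\bar\theta_i(z)\ \le\ e^{O(J/L)}\,n^{b}\prod_{i=1,2}|F_i\setminus F^\circ|!\prod_{z\in F_i\setminus F^\circ}Q_i(z).
\]
We used $\binom af^{-1}\le f!\,a^{-f}e^{f^2/a}$ for $f\le a/2$, and $|F_i|^2/a_i\le J/L$.

The right-hand side does not depend on $S'$. We sum it over all values of $(U,F^\circ)$ that obey the size bounds in $\cG$. There are at most $(M+1)^4$ choices for $a_1,a_2,|F_1|,|F_2|$, and at most $(2n+1)^b$ for $F^\circ$ with its values. For each choice, the final product sums to at most one. The total is at most $(M+1)^4e^{O(b\ln n)}$. After normalizing, Fact \ref{fact:info} bounds $\iota(S';U,F^\circ\mid\Gamma)$, and the lemma follows.
\end{proof}

\paragraph{The global set.}
Two runs of the stage from the same $(\Gamma,S')$ have only a fraction of about $1/L$ of their informed nodes in common. A global set is insensitive to so weak a correlation. Let $\mathrm{ov}(s,\tilde s)$ be the number of nodes informed in both $s$ and $\tilde s$, and put $x=3L^{j-1}\ln^2n$.

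\begin{lemma}\label{lem:overlap}
Let $\hat S$ be the outcome of a second run of the stage on $(\Gamma,S')$ with new coins. Let $\mathcal B$ be the event that $\hat S$ has at most $M$ informed nodes and $\mathrm{ov}(S,\hat S)>x$. Then w.h.p.\ $\Pr(\mathcal B\mid\Gamma,S',S)\le2^{-L^{j-2}/2}$.
\end{lemma}
\begin{proof}
Condition on $S'$ and the tests of the first run, but not on $\Gamma$. Assume that the bounds of Lemma \ref{lem:growth} hold for this stage. By Fact \ref{fact:rest}, applied to $\Gamma$, pairs are open in the second run independently. The probability is $p'$ for forest edges and at most $\mu/n$ for other pairs.

An \emph{entry} is a successful test of the second run that reaches a node of the forest along a pair that is not a forest edge. The number of entries caused by the first $M$ testing nodes is dominated by $\Bin(M^2,\mu/n)$. Its mean is at most $L^{j-3+o(1)}$, because $j\le m-3$. So it exceeds $L^{j-2}$ with probability at most $2^{-L^{j-2}}$. Otherwise the trees that receive these entries have at most $x/3$ nodes in total.

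In any tree without an entry, a node informed by the second run is joined to the root by forest edges that are open in the second run. The numbers of nodes so joined are independent over the trees and at most $L\ln^2n$ each. Their sum has mean
\[
\sum_{k=0}^r(p')^k|I_{(j-1)r+k}|=O(L^{j-1}\ln n).
\]
By the Chernoff bound it exceeds $x/3$ with probability at most $2^{-L^{j-2}}$.

Finally, $S'$ has at most $x/3$ informed nodes. So $\mathcal B$ has conditional probability at most $2\cdot2^{-L^{j-2}}$. Markov's inequality over $\Gamma$ completes the proof.
\end{proof}

We need the following result of Keller, Lifshitz and Marcus \cite{KLM}. It is Theorem 1.5 of the first arXiv version, with globalness parameter $2$. As usual, $f^{=d}$ is the degree-$d$ part of the Efron--Stein decomposition of $f$.

\begin{theorem}[Level-$d$ inequality]\label{thm:klm}
There is an absolute constant $C_0$ with the following property. Let $\cK$ be a global subset of measure $\alpha>0$ of a finite power of a finite probability space, and let $f=\mathbf 1_{\cK}/\alpha$. Then $\|f^{=d}\|_2^2\le(C_0\ln(1/\alpha)/d)^d$ for $1\le d\le\frac14\ln(1/\alpha)$.
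\end{theorem}

We have $\|f\|_2^2=1/\alpha$ and $d^d\ge d!$. So for $0\le\rho\le e^{-4}$ the theorem gives
\begin{equation}\label{eq:noise}
\sum_{d\ge0}\rho^d\|f^{=d}\|_2^2\le e^{C_0\rho\ln(1/\alpha)}+\rho^{\ln(1/\alpha)/4}/\alpha\le2e^{C_0\rho\ln(1/\alpha)} .
\end{equation}

\begin{lemma}\label{lem:global}
W.h.p.\ $\iota(\Gamma,S';\cK\mid U)\le JL^{-1+o(1)}+4\ln M+O(\ln\ln n)$.
\end{lemma}
\begin{proof}
We may assume that $(U,\cK)$ satisfies \eqref{eq:counts} and Lemma \ref{lem:cell} (b). Draw $\tilde S$ from the law of $S$ given $(\Gamma,S',U)$, conditionally independently of everything else. By (S2) and Lemma \ref{lem:cell} (a), the ratio $\Pr(\cK\mid S=s,U)/\Pr(\cK\mid U)$ equals $\mathbf 1\{s\in\cK\}|\Omega_U|/|\cK|$. Moreover $|\cK|/|\Omega_U|\ge\alpha$, because $\pi$ is constant on $\Omega_U$. Averaging over $s$ gives
\[
\exp\big(\iota(\Gamma,S';\cK\mid U)\big)\le\alpha^{-1}\Pr(\tilde S\in\cK\mid\Gamma,S',S,U,\cK)=R_>+R_\le ,
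\]
where $R_>$ and $R_\le$ are the contributions of $\mathrm{ov}(S,\tilde S)>x$ and $\mathrm{ov}(S,\tilde S)\le x$.

\emph{Large overlap.} There are $e^{O(J\ln n)}$ values of $U$ with $|F|\le13J$. So w.h.p.\ the observed value has probability at least $e^{-O(J\ln n)}$ given $(\Gamma,S')$. The same lower bound then holds for the conditional probability that $\hat S\in\Omega_U$. By (S2), Lemma \ref{lem:overlap} and $J\le L^{j-3}$, w.h.p.
\[
R_>\le e^{9J}e^{O(J\ln n)}2^{-L^{j-2}/2}=o(1).
\]

\emph{Small overlap.} Fix values $u$ of $U$ and $K$ of $\cK$, and let $f=\mathbf 1_K/\alpha$ on $\{0,1,2\}^{V\setminus F}$. Given $U=u$, conditioning on $\cK=K$ has the same effect on $(S,\tilde S)$ as conditioning on $S\in K$. The latter event has probability at least $\alpha$. Therefore
\begin{equation}\label{eq:second}
\E[R_\le\mid U=u,\cK=K]\le\E\big[f(S)f(\tilde S)\mathbf 1\{\mathrm{ov}(S,\tilde S)\le x\}\mid U=u\big].
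\end{equation}
Let $\tau(i,i')$ be the number of $v\notin F$ with $(S(v),\tilde S(v))=(i,i')$. Given $U=u$ and the table $\tau$, the pair $(S,\tilde S)$ is uniform among all pairs with this table, by invariance under permutations of $V\setminus F$. Fix a table with overlap at most $x$. We compare this uniform distribution with a product measure.

Let $\pi_2$ be the coupling of $\pi$ with itself given, for $i,i'\in\{1,2\}$, by
\begin{align*}
n\pi_2(i,i')&=\tau(i,i'),& n\pi_2(0,0)&=\tau(0,0)-|F|,\\
n\pi_2(i,0)&=\tau(i,0)+|F_i|,& n\pi_2(0,i)&=\tau(0,i)+|F_i| .
\end{align*}
Put $n'=n-|F|$. Eight entries of $\tau$ are at most $M$. By Stirling's formula, $n'$ independent samples from $\pi_2$ therefore produce the table $\tau$ with probability
\[
\Omega(M^{-4})\exp\big(-n'D_{\rm KL}(\tau/n'\,\|\,\pi_2)\big).
\]
We bound $n'D_{\rm KL}$ by the $\chi^2$-sum $\sum(\tau-n'\pi_2)^2/(n'\pi_2)$. In the five entries involving a $0$ we have $|\tau-n'\pi_2|\le2|F|$ and $n'\pi_2\ge L^{j-o(1)}$. Each other entry contributes at most $|F|^2/n'$. So the sum is at most $J/L$. Conditioned on the table $\tau$, the product measure is uniform, and $f\ge0$. Hence
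\begin{equation}\label{eq:product}
\E[f(S)f(\tilde S)\mid U=u,\tau]\le O(M^4)\,e^{J/L}\,\E_{\pi_2}[f(s)f(\tilde s)],
\end{equation}
where the pairs $(s(v),\tilde s(v))$, $v\notin F$, are independent with law $\pi_2$.

The matrix $\Delta=\pi_2-\pi\otimes\pi$ has zero row and column sums. Its four entries indexed by $\{1,2\}^2$ have absolute value at most $x/n+M^2/n^2$. So all entries are $O(x/n)$, and by \eqref{eq:counts},
\[
\rho:=\Big(\sum_{i,i'}\frac{\Delta(i,i')^2}{\pi(i)\pi(i')}\Big)^{1/2}\le L^{-1+o(1)} .
\]
The Markov operator of $\pi_2$ on $L^2(\pi)$ fixes constants and preserves the mean-zero functions. On the latter its norm is at most $\rho$, by Cauchy--Schwarz. Its tensor power thus preserves each Efron--Stein level $d$ and has norm at most $\rho^d$ there. By \eqref{eq:noise},
\[
\E_{\pi_2}[f(s)f(\tilde s)]\le\sum_d\rho^d\|f^{=d}\|_2^2\le2e^{9C_0\rho J}.
\]
With \eqref{eq:second} and \eqref{eq:product} we get $\E[R_\le\mid U,\cK]\le O(M^4)\exp(JL^{-1+o(1)})$. Markov's inequality completes the proof.
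\end{proof}

\paragraph{Combining the two parts.}
By Lemma \ref{lem:cell} (a), $Y$ is independent of $S$ given $(U,\cK)$. Also $(\Gamma,S')$ is independent of $(Y,U,\cK)$ given $S$. So $Y$ is independent of $(\Gamma,S')$ given $(U,\cK)$. Since $\Gamma$ is independent of $S'$, the chain rule gives
\[
\iota(S';\Gamma,U,\cK,Y)=\iota(S';U\mid\Gamma)+\iota(S';\cK\mid\Gamma,U).
\]
Lemmas \ref{lem:fixed} and \ref{lem:global} and the two consequences of Fact \ref{fact:info} now show that w.h.p.
\[
\iota(S';\Gamma,Y)\le JL^{-1+1/(3m)+o(1)}+8\ln M+O(\ln\ln n)\le JL^{-1+1/(2m)}+9j\ln L .
\]
This proves Proposition \ref{prop:stage}. \qed

\section{Conclusion}

On Erd\H{o}s--R\'enyi graphs of diverging subpolynomial degree, the active nodes reveal the source until shortly before the peak of the rumor, and they stop doing so shortly after it.

Some cases remain open. For large constant $\lambda$ our two bounds differ by a factor $1+O(1/\sqrt{\ln\lambda})$, and part (iii) says nothing about small $\lambda$. We do not describe the window $t=(1+o(1))T$. Finally, the estimator uses nodes of large degree and the impossibility proof splits the graph into independent parts, so neither applies directly to random regular graphs.

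\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:late}}

We use three facts about $H\sim\GG(n,\mu/n)$ from \cite{vdH}. W.h.p.\ the largest component has $(1-q+o(1))n$ nodes. W.h.p.\ all other components have $O(\ln n)$ nodes. Two uniform nodes are at finite distance greater than $k=\lceil(1+\varepsilon/2)T\rceil$ with probability $o(1)$.

Fix $q'\in(q,1/\mu)$. By these facts, w.h.p.\ either only $O(\ln n)$ nodes are ever informed, or at most $q'n$ nodes are uninformed at time $k$. In the second case the conditional expectation of $|I_{i+1}|$ is at most $\mu q'|I_i|$ for all $i\ge k$. So the conditional expectation of $|I_t|$ is at most $n(\mu q')^{t-k}=O(n^{1-2c\varepsilon})$ for some $c=c(\mu)\in(0,1/2)$. Markov's inequality gives the claim. \qed

\subsection{Proof of Lemma \ref{lem:growth}}

Since $L^8=o(n)$, the first $4r$ generations of $\cT$ can be coupled to agree w.h.p.\ with those of a $\Po(\mu)$-Galton--Watson tree. By the Kesten--Stigum theorem, $Z_k/\mu^k$ has a finite limit that is positive on survival. So w.h.p.\ either $I_{4r}=\emptyset$, or both $|I_{4r}|$ and the number of informed nodes lie between $L^4/\sqrt{\ln n}$ and $L^4\sqrt{\ln n}$.

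Given the past, with $u_k$ nodes uninformed,
\begin{equation}\label{eq:rf}
|I_{k+1}|\sim\Bin\big(u_k,\,1-(1-\mu/n)^{|I_k|}\big).
\end{equation}
While the first two bounds of the lemma hold and $4r\le k\le(m-3)r$, the mean is $(1+O(L^{-2}))\mu|I_k|\ge L^{4-o(1)}$. The Chernoff bound then gives the third bound with probability at least $1-1/n$. The errors over $O(\ln n)$ steps multiply to $1+o(1)$, so all three bounds follow by induction.

The descendants of a node are dominated by a $\Bin(n,\mu/n)$-Galton--Watson process $(Z'_i)$. The logarithmic moment generating function of its offspring law is at most $\mu s(1+s)$ for $0\le s\le1$. Iterating this bound gives $\E\exp(c'Z'_i/\mu^i)\le e$ for all $i$ and a small constant $c'>0$. So with probability $1-o(n^{-2})$ we have $Z'_i\le\mu^i\ln^{3/2}n$ for all $i\le r$. A union bound over the nodes proves the last claim. \qed

\medskip
This also verifies the snapshot sizes mentioned in the introduction. On survival, Lemma \ref{lem:growth} gives $n^{1-\varepsilon+o(1)}$ active nodes at time $\lfloor(1-\varepsilon)T\rfloor$ for small $\varepsilon$, and $n^{1-3/m-o(1)}$ at time $(m-3)r$. W.h.p.\ $u_k\ge qn/2$ at all times. So by \eqref{eq:rf}, w.h.p.\ $|I_k|$ shrinks by at most a constant factor per step while it exceeds $\sqrt n$. Hence at least $n^{1-O(\varepsilon)}$ nodes are active at time $\lceil(1+\varepsilon)T\rceil$.

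\subsection{Proof of Lemma \ref{lem:paths}}

The expected number of directed paths of length $k$ in $\Gamma$ is at most $n\nu^k$. Fix such a path $P$ and condition on $P\subseteq\Gamma$. Another path $P'$ of length $k$ splits into maximal segments of edges of $P$ and maximal \emph{runs} of other edges. If there are $i$ runs, the segments and the run lengths can be chosen in at most $(k+1)^{3i+2}$ ways. A run of length $l$ contributes a factor of at most $\nu^l$ to the expected count if one of its ends is prescribed, and at most $\nu^l/n$ if both are.

If $P'\ne P$ has the same ends as $P$, then $i\ge1$ and every run has both ends prescribed. The expected number of such paths is at most $\sum_{i\ge1}(k+1)^{3i+2}\nu^kn^{-i}=\nu^kn^{-1+o(1)}$. This proves the first claim.

If $P'$ has arbitrary ends but shares an edge with $P$, then every run has a prescribed end, and all but at most two runs have two. The expected number of such paths is at most $\nu^kn^{o(1)}$. Hence $\sum_{v,z}N_k(v,z)$ has variance at most $\nu^{2k}n^{1+o(1)}$. By Chebyshev's inequality, the second claim fails with probability at most $rL^2n^{-1+o(1)}=o(1)$. \qed

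\end{document}
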